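# Posterior Aggregation: Encoding Sets via Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Aggregation encodes a set by the minimiser of a sum of potentials, which is the mode of a Bayesian posterior. We ask how large the latent space must be if the decoder instead receives the mean of this posterior, or samples from it. For convex potentials and multisets of $N$ points in $[0,1]^d$, the three readouts behave differently. Universal approximation from the mode takes $\Theta(Nd)$ latent dimensions, whereas the exact mean takes one. With a number of samples fixed before the target and the accuracy, the answer is $\Theta(N)$ whenever $N\ge d^2$, so the dependence on $d$ disappears. Gaussian posteriors achieve $N+O(d\sqrt N)$ with polynomially many samples. Conversely, no convex potential succeeds with fewer than $(N-2)/4$ dimensions, even for a single pairwise interaction energy.

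## 1 Introduction

A neural network that takes a set as input must at some point replace many vectors by one. The simplest way is to embed the elements and add the embeddings, as in Deep Sets (Zaheer et al., 2017):

$$\phi(X)=\rho\Big(\sum_{i=1}^N f(x_i)\Big),\qquad f(x_i)\in\mathbb R^M .$$

The latent dimension $M$ limits what such a model can express. For $N$ elements with $d$ features each, universal approximation requires $M\ge d(N-1)$ (Syed et al., 2026), and $M=2Nd+1$ suffices (Dym and Gortler, 2025).

Bartunov et al. (2022) proposed Equilibrium Aggregation, in which every element contributes a potential and the set is encoded by the minimiser of the total energy. They observed that this is maximum a posteriori inference: the potentials are negative log-likelihoods and the regulariser is a negative log-prior. In this view the layer defines a whole posterior and then keeps one point of it.

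We ask what the rest of the posterior is worth. **How many latent dimensions are needed if one averages or samples instead of minimising?**

We show that the exact posterior mean is universal with a scalar latent variable. The signal in that construction is very faint, which motivates our main results on what a bounded number of samples can reveal. For large sets, sampling removes the factor $d$ from the latent dimension but cannot remove the factor $N$.

## 2 Posterior aggregation

Let $\mathcal X=[0,1]^d$ and $N\ge2$. An input $X=\{x_1,\dots,x_N\}$ is a multiset in $\mathcal X$. We identify it with its counting measure, so $X(x)$ is the multiplicity of $x$ and $X+X'$ is a union.

A *model* consists of a weight $\lambda>0$ and a continuous potential $F:\mathcal X\times\mathbb R^M\to\mathbb R$ that is convex in its second argument. Its energy and posterior density are

$$E(X,y)=\lambda\|y\|^2+\sum_{i=1}^N F(x_i,y),\qquad p_X(y)\propto e^{-E(X,y)}. \tag{1}$$

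Bartunov et al. do not require convexity, but their potentials for sum, mean, median and max are convex, as is the one in their universality proof. Convexity makes the mode unique and the posterior log-concave. It also gives $F(x,y)\ge-C(1+\|y\|)$ uniformly in $x$, so the mode, the mean and the covariance $\Sigma_X$ are continuous in $X$. We call a model *Gaussian* if $F$ is quadratic in $y$.

Equilibrium Aggregation passes the mode of $p_X$ to a decoder $\rho$. We compare this with passing the mean, and with passing $s$ independent samples. Table 1 summarises the outcome.

| Readout | Necessary latent dimension | Sufficient latent dimension |
|---|---|---|
| Mode | $d\lfloor N/2\rfloor$ | $2Nd+1$ (known) |
| Samples | $\frac{d}{2(d+1)}(N-2)$ | $N+d(\sqrt{8N}+1)+2$ |
| Samples, Gaussian models | $\frac{d}{d+2}(N-2)$ | $N+d(\sqrt{8N}+1)+2$ |
| Samples, bounds suited to large $d$ | $\sqrt{(N-1)d}-\frac32$ | $(2N+1)\sqrt d+N+2$ |
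| Exact mean | $1$ | $1$ |

*Table 1: Latent dimensions for universal approximation. Every entry holds for all $N\ge2$ and $d\ge1$.*

## 3 Universal Function Approximation from the Posterior

A *target* is a continuous permutation-invariant function $\psi:\mathcal X^N\to\mathbb R$. The mode or the mean is *universal in dimension $M$* if every target can be approximated uniformly, to any accuracy, by a function of that readout for some model on $\mathbb R^M$.

Sampling is *universal in dimension $M$* if for every $\delta\in(0,1)$ there is a budget $s$ with the following property. For every target $\psi$ and every $\varepsilon>0$, some model and some measurable decoder satisfy

$$\Pr_{y_1,\dots,y_s\sim p_X}\big[\,|\rho(y_1,\dots,y_s)-\psi(X)|>\varepsilon\,\big]\le\delta\qquad\text{for all }X. \tag{2}$$

The budget may depend on $N$, $d$, $M$ and $\delta$, but not on $\psi$ or $\varepsilon$. Without this restriction one could estimate the mean to any precision, and the next theorem would settle the matter.

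### 3.1 Universality of the posterior mean

**Theorem 1.** *The posterior mean is universal in dimension $M=1$, with a linear decoder.*

**Proof.** The functions $\prod_i f(x_i)$, with $f$ continuous, span an algebra that contains the constants and separates multisets. By the Stone–Weierstrass theorem we may assume that $\psi$ lies in this algebra.

The $N$-th finite difference of $k\mapsto\prod_i(1+\theta kf(x_i))-1$ equals $N!\,\theta^N\prod_i f(x_i)$. Hence there are finitely many nonzero reals $a_l$ and continuous functions $g_l$ such that

$$\sum_l a_l\Big(\prod_i\big(1+\theta g_l(x_i)\big)-1\Big)=\theta^N\psi(X)\qquad\text{for all }\theta\in\mathbb R. \tag{3}$$

Fix a nonzero smooth function $b\ge0$ with compact support in $(0,1)$. For a small $c>0$, choose disjoint intervals $J_l\subset(0,1)$ of lengths $c|a_l|$, and affine maps $\alpha_l$ taking $J_l$ onto $(0,1)$. Put $b_l(y)=b(\alpha_l(e^{-y^2/2}))$ if $a_ly>0$, and $b_l(y)=0$ otherwise. These functions are smooth and have disjoint compact supports. For continuous $H$ with $H(0)=0$, substitution gives

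$$\int yH(b_l(y))\,e^{-y^2/2}\,dy=c\,a_l\int_0^1H(b(t))\,dt. \tag{4}$$

Take $\lambda=1/4$ and

$$F(x,y)=\frac{y^2}{4N}-\log\Big(1+\eta\sum_l g_l(x)b_l(y)\Big).$$

This is convex in $y$ for small $\eta>0$. By (3) and (4),

$$\int y\,e^{-E(X,y)}dy=c\,\eta^N\psi(X)\int_0^1b^N,\qquad \int e^{-E(X,y)}dy=\sqrt{2\pi}+O(\eta),$$

uniformly in $X$. A suitable multiple of the mean therefore tends uniformly to $\psi$ as $\eta\to0$. ∎

Here the mean is of order $\eta^N$, while the standard deviation is close to one. Theorem 3 will show that no other choice of potential makes a small latent space readable with a fixed budget.

### 3.2 Universality of sampling

The idea is to let each element force the latent vector to be nearly orthogonal to a feature vector. This uses up one dimension per element, while the direction of the constraint carries all $d$ coordinates. The resulting covariance separates multisets that differ in many places. A short block of ordinary mean pooling separates those that differ in few.

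Fix integers $t,r\ge1$ and put

$$m=Nr+\Big\lfloor\frac{(N+t)d}{tr}\Big\rfloor+1,\qquad k=(2t-2)d+1.$$

**Lemma 1.** *There are polynomial maps $h:\mathcal X\to\mathbb R^k$ and $\Phi:\mathcal X\to\mathbb R^{m\times r}$ with the following properties. Write $\bar h(X)=\frac1N\sum_ih(x_i)$.*

*(a) If $X\ne X'$ and $\bar h(X)=\bar h(X')$, then $X-X'$ is nonzero at $2t-1$ or more points.*

*(b) Let $T\subset\mathcal X$ consist of $t$ points. Let $x_{n,1},\dots,x_{n,j}$, with $0\le j\le N$, converge as $n\to\infty$ to points outside $T$. Then, along a subsequence, there are unit vectors $z_n\to z$ such that $\Phi(x_{n,i})^\top z_n=0$ for all $i$, and $\Phi(x)^\top z\ne0$ for some $x\in T$.*

The proof is a dimension count, given in Appendix A.

**Theorem 2.** *Sampling from Gaussian models is universal in dimension $M=m+k$, with any budget*

$$s\ge100N^2\big(M+\log(4/\delta)\big).$$

*In particular, one can achieve*

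$$M\le\min\Big\{N+d\big(\sqrt{8N}+1\big)+2,\ \ (2N+1)\sqrt d+N+2\Big\}.$$

**Proof.** Write $y=(y',y'')\in\mathbb R^m\times\mathbb R^k$. Take $\lambda=1/2$ and

$$F(x,y)=\frac\beta2\Big(\|\Phi(x)^\top y'\|^2+\|y''-h(x)\|^2\Big).$$

Only $\beta$ and the decoder will depend on $\psi$ and $\varepsilon$. Under the posterior, $y'$ is a centred Gaussian with precision matrix

$$\Lambda_X=I+\beta\sum_i\Phi(x_i)\Phi(x_i)^\top .$$

The block $y''$ is Gaussian with mean $\frac{\beta N}{1+\beta N}\bar h(X)$ and covariance $(1+\beta N)^{-1}I$.

Let $\gamma=1/(5N)$ and $\hat\Sigma=\frac1s\sum_{l=1}^s y_l'y_l'^\top$. Call the samples *compatible* with $X$ if

$$(1-\gamma)^2\Lambda_X^{-1}\prec\hat\Sigma\prec(1+\gamma)^2\Lambda_X^{-1}\quad\text{and}\quad\|y_1''-\bar h(X)\|<\beta^{-1/4}. \tag{5}$$

The singular values of an $s\times m$ standard Gaussian matrix with $s\ge m$ lie within $\sqrt m+a$ of $\sqrt s$ with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek, 2001). Take $a^2=2\log(4/\delta)$, so that $\sqrt m+a<\gamma\sqrt s$. Then samples from $p_X$ violate the first condition in (5) with probability at most $\delta/2$. For large $\beta$ the same holds for the second condition, uniformly in $X$.

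We claim that, for large $\beta$, any two inputs compatible with the same samples have target values within $\varepsilon$. Suppose not. By compactness there are $\beta_n\to\infty$ and such pairs with $X_n\to X$, $X_n'\to X'$ and $X\ne X'$. From (5) we get $\bar h(X)=\bar h(X')$ and

$$\Lambda_{X_n}\succeq\Big(\frac{1-\gamma}{1+\gamma}\Big)^2\Lambda_{X_n'}\succeq\Big(1-\frac4{5N}\Big)\Lambda_{X_n'}, \tag{6}$$

and likewise with the two inputs exchanged.

By Lemma 1(a), after exchanging the inputs if necessary, there is a set $T$ of $t$ points at which $X'(x)\ge X(x)+1$. Thus $X(x)\le(1-1/N)X'(x)$ on $T$. Apply Lemma 1(b) to those elements of $X_n$ whose limits lie outside $T$. This gives

$$\lim_n\frac{z_n^\top\Lambda_{X_n}z_n}{\beta_n}=\sum_{x\in T}X(x)\|\Phi(x)^\top z\|^2,$$

$$\liminf_n\frac{z_n^\top\Lambda_{X_n'}z_n}{\beta_n}\ge\sum_{x\in T}X'(x)\|\Phi(x)^\top z\|^2>0.$$

The first sum is at most $1-1/N$ times the second. This contradicts (6) and proves the claim.

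Now fix a dense sequence of inputs. The decoder returns $\psi$ of the first one compatible with the samples, or $0$ if there is none. Compatibility is an open condition, so such an input exists whenever the true input is compatible. This proves (2).

The two stated dimensions come from $(t,r)=(\lceil\sqrt{N/2}\,\rceil,1)$ and $(t,r)=(1,\lceil\sqrt d\,\rceil)$. ∎

### 3.3 Limits of sampling

Counting parameters cannot give a lower bound of order $N$. A Gaussian posterior already has about $M^2/2$ parameters, and log-concave posteriors form an infinite-dimensional family. Our argument is that $2M$ well-chosen elements fix the covariance up to a constant factor. Apart from moving the mean, the remaining elements can then produce only boundedly many posteriors that $s$ samples can tell apart.

All our lower bounds use one target, the pairwise energy

$$\psi^*(X)=\sum_{i,j}e^{-\|x_i-x_j\|^2}.$$

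The Gaussian kernel is strictly positive definite, so $\psi^*$ extends to a positive definite quadratic form on finitely supported signed measures.

Given $n\le N/2$, fix $n$ disjoint closed subcubes of $\mathcal X$. Parametrise the sets having one point in each subcube by $U(u)$, with $u\in[0,1]^{nd}$. For $0<\alpha\le1$, compactness gives

$$\omega(\alpha)=\min_{\|u-u'\|_\infty\ge\alpha}\psi^*\big(U(u)-U(u')\big)>0.$$

**Lemma 2.** *Let $U=U(u)$ and $U'=U(u')$ with $\|u-u'\|_\infty\ge\alpha$. Let $C$ be any multiset of size $N-2n$, and put*

$$X=C+2U,\qquad X'=C+2U',\qquad X''=C+U+U'.$$

*No number is within $\omega(\alpha)/3$ of all three values of $\psi^*$. If moreover $\big(\int\min(p_X,p_{X'})\big)^s>3\delta$, then no decoder satisfies (2) for $\psi^*$ with $\varepsilon=\omega(\alpha)/3$.*

**Proof.** The first statement follows from

$$\psi^*(X)+\psi^*(X')-2\psi^*(X'')=2\psi^*(U-U')\ge2\omega(\alpha).$$

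The energy of $X''$ is the average of the other two energies. Hence

$$p_{X''}=\frac{\sqrt{p_Xp_{X'}}}{\int\sqrt{p_Xp_{X'}}}\ge\min(p_X,p_{X'}).$$

The three laws of the $s$ samples therefore dominate a common measure of mass greater than $3\delta$. If (2) held, some tuple of samples would be decoded successfully for all three inputs, which is impossible. ∎

We use a standard estimate (Lovász and Vempala, 2007; Kim and Samworth, 2016). There is $A=A(M)\ge e$ such that every log-concave density $f$ on $\mathbb R^M$ with mean zero and identity covariance satisfies

$$f(z)\ge1/A\ \text{ for }\|z\|\le1/A,\qquad f(z)\le Ae^{-\|z\|/A}\ \text{ for all }z. \tag{7}$$

Let $\mathcal L_\Gamma$ be the class of centred log-concave densities with covariance between $\Gamma^{-1}I$ and $\Gamma I$. This class is totally bounded in total variation. Indeed, its members have a common exponential envelope by (7), and they are unimodal on every line. They are therefore uniformly tight and have uniformly bounded variation, so the Kolmogorov–Riesz theorem applies.

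To see how one element affects the covariance, put $\tilde F=F+\lambda\|y\|^2/N$ and

$$q_{x,y}(z)=\tilde F(x,y+z)+\tilde F(x,y-z)-2\tilde F(x,y).$$

This function is even and convex in $z$, vanishes at $0$, and is at least $2\lambda\|z\|^2/N$.

**Lemma 3.** *Let $y$ be the mean of $p_X$, let $K_X=\{z:\sum_iq_{x_i,y}(z)\le1\}$, and let $\mathbb B$ be the unit ball. With $a=4A\log A$,*

$$a^{-1}\Sigma_X^{1/2}\mathbb B\subset K_X\subset a\,\Sigma_X^{1/2}\mathbb B .$$

**Proof.** After an affine change of variables, the posterior is a density $f$ as in (7), and the sum becomes $q(z)=\log\frac{f(0)^2}{f(z)f(-z)}$. We have $q\le4\log A$ on the ball of radius $1/A$, which gives the first inclusion by convexity. We also have $q(z)\ge2\|z\|/A-4\log A$, which gives the second. ∎

The elements that constrain the posterior most depend on where its mean lies, and inserting them moves the mean. The next two lemmas resolve this circularity. They are proved in Appendices B and C.

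**Lemma 4.** *There is a constant $\Gamma=\Gamma(M,N)$ such that, for every model and every closed cube $Q\subset\mathbb R^M$, there are continuous maps $c_1,\dots,c_{2M}:Q\to\mathcal X$ with the following property. If $X$ and $X'$ both have posterior mean $y\in Q$ and both contain every $c_j(y)$, then $\Sigma_X\preceq\Gamma\,\Sigma_{X'}$. For Gaussian models, $M$ constant maps suffice.*

**Lemma 5.** *Let $Q\subset\mathbb R^D$ be a closed cube, let $L>D$, and let $\Theta:[0,1]^L\times Q\to Q$ be continuous. Then there is $y\in Q$ such that some coordinate of $u$ takes every value in $[0,1]$ on the set $Z_y=\{u:\Theta(u,y)=y\}$.*

**Theorem 3.** *Assume one of the following:*

1. *$N\ge2M+2\lceil(M+1)/d\rceil$;*
2. *only Gaussian models are allowed, and $N\ge M+2\lceil(M+1)/d\rceil$;*
3. *$M(M+3)/2<d\lfloor N/2\rfloor$.*

*Then for every $s$ there is $\varepsilon>0$ such that no model on $\mathbb R^M$ satisfies (2) for $\psi^*$ with $\delta=1/4$. Consequently, universality of sampling requires*

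$$M>\frac{d\,(N-2)}{2(d+1)}\qquad\text{and}\qquad M>\sqrt{(N-1)d}-\frac32 .$$

*For Gaussian models it also requires $M>\frac{d}{d+2}(N-2)$.*

**Proof.** Fix a model. In cases 1 and 2, let $n=\lceil(M+1)/d\rceil$ and let $Q$ be a cube containing all posterior means. Let $C(y)$ consist of the points $c_j(y)$ of Lemma 4, padded with fixed points to size $N-2n$. Define $\Theta(u,y)$ to be the posterior mean of $C(y)+2U(u)$.

Since $nd>M$, Lemma 5 applies. Fix the resulting $y$ and write $C=C(y)$. All inputs $C+2U(u)$ with $u\in Z_y$ have posterior mean $y$ and contain every $c_j(y)$. By Lemma 4, a single affine map carries all their posteriors into $\mathcal L_\Gamma$.

In case 3, let $n=\lfloor N/2\rfloor$ and let $C$ be fixed padding. Let $\Theta(u,y)$ list the mean and covariance of the posterior of $C+2U(u)$, ignoring $y$. Lemma 5 with $D=M(M+3)/2$ gives a set $Z_y$ on which both are constant. Again a single affine map carries the corresponding posteriors into $\mathcal L_\Gamma$.

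Cover $\mathcal L_\Gamma$ by $P$ sets of total variation diameter at most $1/(5s)$. The number $P$ depends only on $M$, $N$ and $s$. Choose $P+1$ points of $Z_y$ at which the coordinate from Lemma 5 equals $0,1/P,\dots,1$. Two of them, $u$ and $u'$, give posteriors in the same covering set. Thus $\|u-u'\|_\infty\ge1/P$, and in the notation of Lemma 2,

$$\Big(\int\min(p_X,p_{X'})\Big)^s\ge\Big(1-\frac1{5s}\Big)^s\ge\frac45>\frac34 .$$

Lemma 2 rules out the accuracy $\varepsilon=\omega(1/P)/3$, which does not depend on the model.

The stated consequences follow from $\lceil(M+1)/d\rceil\le M/d+1$ and $2\lfloor N/2\rfloor\ge N-1$. ∎

Theorems 2 and 3 together give our main conclusion.

**Corollary.** *The least latent dimension in which sampling is universal is $\Theta(N)$ for $N\ge d^2$, with absolute constants, and $\Theta(\sqrt d)$ for fixed $N$. If $d\to\infty$ and $d=o(\sqrt N)$, it is $(1+o(1))N$ for Gaussian models, and arbitrary convex potentials improve on this by a factor of at most $2+o(1)$.*

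### 3.4 Comparison to Equilibrium Aggregation

The mode is universal in dimension $2Nd+1$, because quadratic potentials reproduce sum pooling. The following elementary baseline shows that the order $Nd$ is needed. It also shows that a single sample, required to succeed with probability arbitrarily close to one, needs the same order.

**Proposition 4.**

*(a) If $M<d\lfloor N/2\rfloor$, the mode is not universal.*

*(b) If $M<d\lfloor N/4\rfloor$, there are $\varepsilon,c>0$ such that (2) for $\psi^*$ forces $s\ge c\log\frac1{3\delta}$.*

**Proof.** Let $u$ range over the boundary of $[0,1]^{nd}$, and put $u'=\mathbf 1-u$. Then $\|u-u'\|_\infty=1$. We use the three inputs of Lemma 2.

(a) Take $n=\lfloor N/2\rfloor$ and let $C$ be fixed padding. By the Borsuk–Ulam theorem, $X$ and $X'$ have the same mode for some $u$. This point also minimises the average of their energies, so it is the mode of $X''$. The first statement of Lemma 2 applies.

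(b) Take $n=\lfloor N/4\rfloor$ and let $C$ be $U+U'$ together with fixed padding. By the Borsuk–Ulam theorem, $X$ and $X'$ have the same posterior mean for some $u$. Their multiplicities agree within a factor of 3, so $K_X\subset3K_{X'}$ and $K_{X'}\subset3K_X$. By Lemma 3 and (7), $\int\min(p_X,p_{X'})$ is bounded below by a positive constant depending only on $M$. The second statement of Lemma 2 finishes the proof. ∎

For illustration, take $N=16$ and $d=256$, the set size and embedding size in the Omniglot experiment of Bartunov et al. On the full cube, universality of the mode requires 2048 latent dimensions. Theorem 2 with $t=1$ and $r=16$ makes sampling universal with 530.

## 4 Related Work

Our results connect the theory of set aggregation with latent-variable models for sets. We discuss both and then record the sources of our techniques.

### 4.1 Aggregation Functions

Wagstaff et al. (2022) showed that Deep Sets on scalars needs exactly $N$ latent dimensions. For vectors, the closest results are the lower bound of Syed et al. (2026) and the upper bounds of Dym and Gortler (2025) and Amir et al. (2023). Bartunov et al. (2022) proved that Equilibrium Aggregation is universal for $d=1$ and $M=N$.

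All of these concern deterministic encoders. Their lower bounds use the Borsuk–Ulam theorem to find inputs with identical encodings. Theorem 1 shows that exact collisions of this kind cannot be forced between posteriors, even for $M=1$. Theorem 3 finds statistically close posteriors instead.

### 4.2 Learning on distributions

Neural Processes (Garnelo et al., 2018) and the Neural Statistician (Edwards and Storkey, 2017) decode samples of a set-level latent variable. Bayesian context aggregation (Volpp et al., 2021) is the architecture closest to (1). It multiplies Gaussian factors with diagonal covariances. Such a posterior is determined by $2M$ pooled sums, so it remains subject to the sum-pooling bottleneck. The gain in Theorem 2 comes from correlations between latent coordinates.

### 4.3 Sources of the techniques

Recovering points from the null space of a moment matrix is the idea behind subspace methods such as MUSIC (Schmidt, 1986). Our dimension count follows Dym and Gortler (2025). Handling colliding points through limits of their spans is familiar from the study of regular embeddings (Buczyński et al., 2019).

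The averaging step in Lemma 2 and Proposition 4 is a version of the convexity of level sets in property elicitation (see Frongillo and Kash, 2021). Bases of maximal volume are the barycentric spanners of Awerbuch and Kleinberg (2008). Our additional step is to choose such spanners continuously using only $2M$ vectors at a time. The connectivity statement behind this step is a form of the known connectivity of matroid complexes (see Björner, 1995), and we include a proof. Lemma 5 uses the shifted covers from Kolmogorov's superposition theorem, as developed by Ostrand (1965).

## 5 Discussion and Conclusion

The size of the latent space needed by a convex aggregation energy depends on how it is read. For $N\ge d^2$, the mode needs order $Nd$ dimensions, a fixed budget of samples needs order $N$, and the exact mean needs one.

These are statements about expressivity, and we have not tested them experimentally. The sampling decoder reads $sM$ numbers, so a smaller latent space need not mean less computation. We also give no bound on the parameter $\beta$, which controls the conditioning of the posterior.

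Two gaps remain. For $1\ll d\ll\sqrt N$, we do not know whether non-Gaussian potentials can realise the factor of two that Theorem 3 leaves open. When both parameters grow and $d\gg\sqrt N$, our upper and lower bounds differ in order.

## References

- T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- S. Bartunov, F. B. Fuchs and T. P. Lillicrap. Equilibrium Aggregation: encoding sets via optimization. *UAI*, 2022.
- A. Björner. Topological methods. In *Handbook of Combinatorics*, 1995.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. Buczyński, T. Januszkiewicz, J. Jelisiejew and M. Michałek. Constructions of $k$-regular maps using finite local schemes. *J. Eur. Math. Soc.*, 2019.
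- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
- N. Dym and S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2025.
- H. Edwards and A. Storkey. Towards a neural statistician. *ICLR*, 2017.
- R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.
- M. Garnelo et al. Neural processes. arXiv:1807.01622, 2018.
- A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, 1965.
- R. Schmidt. Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.*, 1986.
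- A. Syed, A. Nambiar and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
- M. Volpp, F. Flürenbrock, L. Grossberger, C. Daniel and G. Neumann. Bayesian context aggregation for neural processes. *ICLR*, 2021.
- E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner. Universal approximation of functions on sets. *JMLR*, 2022.
- M. Zaheer et al. Deep Sets. *NeurIPS*, 2017.

## Appendix A: Generic features

We prove Lemma 1 using two facts about semialgebraic sets (Bochnak et al., 1998). Taking the closure preserves dimension. A semialgebraic family of subsets of a vector space cannot cover that space if every subset has codimension greater than the dimension of the parameter set.

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $2(N+t)$. Let $e(x)\in\mathcal P^*$ be evaluation at $x$. Evaluations at up to $2(N+t)+1$ distinct points are linearly independent.

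**Part (a).** Fix $1\le l\le2t-2$ and nonzero integers $a_1,\dots,a_l\in[-N,N]$. For distinct points $x_1,\dots,x_l$, the equation $\sum_ia_ih(x_i)=0$ has codimension $k$ in the space $\mathcal P^k$ of maps $h$. The points range over a set of dimension $ld<k$. There are finitely many choices of $l$ and of the integers, so some $h$ satisfies none of these equations.

**Part (b).** For $0\le j\le N$, let $\mathcal Z_j$ be the closure, in the Grassmannian of $\mathcal P^*$, of the set of spans of evaluations at $j$ distinct points of $\mathcal X$. It is semialgebraic and has dimension at most $jd$.

Consider pairs $(Z,T)$ with $Z\in\mathcal Z_j$ and $|T|=t$, for which $\hat Z=Z+\operatorname{span}e(T)$ has dimension $j+t$. These pairs form a family of dimension at most $(N+t)d$. For a fixed pair, the linear maps $G:\mathcal P^*\otimes\mathbb R^r\to\mathbb R^m$ of rank at most $jr$ on $\hat Z\otimes\mathbb R^r$ have codimension

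$$tr\,(m-jr)\ge tr\,(m-Nr)>(N+t)d .$$

So some $G$ has rank greater than $jr$ on $\hat Z\otimes\mathbb R^r$ for every $j$ and every pair. Define $\Phi(x)\xi=G(e(x)\otimes\xi)$.

Take sequences as in the lemma. Passing to a subsequence and discarding repetitions, assume that $x_{n,1},\dots,x_{n,j}$ are distinct. Let $Z_n$ be the span of their evaluations, and let $W_n=G(Z_n\otimes\mathbb R^r)$. Along a further subsequence, $Z_n\to Z\in\mathcal Z_j$, the dimension of $W_n$ is constant, and $W_n\to W$. Then $\dim W\le jr$ and $G(Z\otimes\mathbb R^r)\subset W$.

For $x\in T$, the polynomials

$$\prod_i\|\cdot-x_{n,i}\|^2\prod_{x'\in T\setminus\{x\}}\|\cdot-x'\|^2$$

converge in $\mathcal P$. Their limit is annihilated by $Z$, vanishes on $T\setminus\{x\}$, and is nonzero at $x$. Hence $\dim\hat Z=j+t$.

By the choice of $G$, some column of some $\Phi(x)$ with $x\in T$ lies outside $W$. Choose a unit vector $z\perp W$ that is not orthogonal to this column. The normalised projections $z_n$ of $z$ onto $W_n^\perp$ have the required properties. ∎

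## Appendix B: Fixing the covariance with few elements

We prove Lemma 4 in three steps.

### B.1 Spaces of small spanning sets

For a matroid $\mathcal M$ of rank $\varrho$ on a finite set $S$, and an integer $k\ge0$, define

$$\mathcal K_k(\mathcal M)=\big\{w\in[0,1]^S:\ \{i:w_i=1\}\text{ spans }\mathcal M,\ \ |\operatorname{supp}w|\le\varrho+k\big\}.$$

This is a union of faces of the cube.

**Lemma 6.** *The space $\mathcal K_k(\mathcal M)$ is $(k-1)$-connected.*

**Proof.** The space is nonempty, which settles $k=0$. For $k\ge1$ we use induction on $|S|$. If $S$ is empty, the space is a point. Otherwise pick $i\in S$.

If $i$ is a coloop, then $w_i=1$ throughout and the space is $\mathcal K_k(\mathcal M/i)$. If $i$ is a loop, lowering $w_i$ to zero is a deformation retraction onto $\mathcal K_k(\mathcal M\setminus i)$.

In the remaining case, the slices are:

- $\mathcal K_k(\mathcal M\setminus i)$ at $w_i=0$;
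- $\mathcal K_k(\mathcal M/i)$ at $w_i=1$;
- $\mathcal K_{k-1}(\mathcal M\setminus i)$ at each intermediate value.

The last space is contained in the other two. So the parts $\{w_i\le1/2\}$ and $\{w_i\ge1/2\}$ deformation retract onto the two end slices. By induction, both parts are $(k-1)$-connected and their intersection is $(k-2)$-connected. Their union is then $(k-1)$-connected, by the van Kampen, Mayer–Vietoris and Hurewicz theorems. ∎

### B.2 A continuous choice of basis

Let $Q\subset\mathbb R^M$ be a closed cube. Let $v_1,\dots,v_R:Q\to\mathbb R^M$ be continuous and span $\mathbb R^M$ at every point. For a set $B$ of $M$ indices, put

$$\Delta_B(y)=\frac{|\det(v_i(y))_{i\in B}|}{\max_{B'}|\det(v_i(y))_{i\in B'}|}.$$

**Lemma 7.** *There is $\kappa>0$, depending only on $M$, and a continuous map $w:Q\to[0,1]^R$ such that the following holds at every $y$. At most $2M$ entries of $w(y)$ are nonzero, and $\{i:w_i(y)=1\}$ contains a set $B$ with $\Delta_B(y)\ge\kappa$.*

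**Proof.** Let $L=\binom{M(M+1)}{M}$ and $\varphi(\theta)=\theta^2/(2M)$. Write $\varphi^{(a)}$ for the $a$-th iterate of $\varphi$. Define

$$\kappa_0=1,\qquad\kappa_{l+1}=\tfrac12\varphi^{(L)}(\kappa_l/2),\qquad\kappa=\kappa_M.$$

Triangulate $Q$ so finely that every $\Delta_B$ varies by at most $\kappa$ on each simplex. We assign to each simplex $\sigma$ a matroid $\mathcal M_\sigma$ of rank $M$ such that:

1. each of its bases satisfies $\Delta_B\ge\kappa_{\dim\sigma}$ on $\sigma$;
2. each basis assigned to a face of $\sigma$ is a basis of $\mathcal M_\sigma$.

At a vertex, take a single basis $B$ with $\Delta_B=1$, with ground set $B$.

Now let $\dim\sigma=l+1$, and fix $y_\sigma\in\sigma$. As ground set take the union $S$ of the bases at the vertices of $\sigma$, so $|S|\le M(M+1)$. There are at most $L$ numbers $\Delta_B(y_\sigma)$ with $B\subset S$. Hence one of the $L+1$ disjoint intervals

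$$[\varphi(\theta),\theta),\qquad\theta=\varphi^{(a)}(\kappa_l/2),\quad0\le a\le L,$$

contains none of them. For this $\theta$, declare $B\subset S$ a basis if $\Delta_B(y_\sigma)\ge\theta$.

Property 1 holds because $\theta-\kappa\ge2\kappa_{l+1}-\kappa\ge\kappa_{l+1}$. Property 2 holds because bases of proper faces have $\Delta_B(y_\sigma)\ge\kappa_l-\kappa\ge\kappa_l/2\ge\theta$.

It remains to check the exchange axiom. For bases $B,B'$ and $i\in B\setminus B'$, the Grassmann–Plücker identity gives, at $y_\sigma$,

$$\theta^2\le\Delta_B\Delta_{B'}\le\sum_{j\in B'\setminus B}\Delta_{B-i+j}\,\Delta_{B'-j+i}.$$

So some $\Delta_{B-i+j}$ is at least $\theta^2/M\ge\varphi(\theta)$. By the choice of $\theta$, it is at least $\theta$, as required.

View each $\mathcal K_M(\mathcal M_\sigma)$ inside $[0,1]^R$ by extending with zeros. By property 2, these spaces increase with $\sigma$. By Lemma 6, they are $(M-1)$-connected. Since $\dim Q=M$, we can define $w$ one skeleton at a time so that $w(\sigma)\subset\mathcal K_M(\mathcal M_\sigma)$ for every $\sigma$. Property 1 finishes the proof. ∎

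### B.3 Proof of Lemma 4

Let $\|\cdot\|_{x,y}$ be the norm with unit ball $\{q_{x,y}\le1\}$. It depends continuously on $(x,y)$, because $q$ is continuous and strictly increasing along rays. Put $\|z\|_y=\max_x\|z\|_{x,y}$, and let $K_y$ be the unit ball of this norm.

For $x\in\mathcal X$ and a unit vector $\xi$, consider the continuous field $v(y)=\xi/\|\xi\|^*_{x,y}$, where the star denotes the dual norm. The supremum of $|v(y)\cdot z|$ over these fields is $\|z\|_y$. By compactness of $Q$ and of the unit sphere, finitely many fields $v_i$, with associated points $\bar x_i\in\mathcal X$, satisfy

$$|v_i(y)\cdot z|\le\|z\|_{\bar x_i,y},\qquad\max_i|v_i(y)\cdot z|\ge\tfrac12\|z\|_y \tag{8}$$

for all $y\in Q$ and all $z$. Let $w$ be given by Lemma 7.

We turn the weights into $2M$ moving points. Put $\eta=1/(4M)$. Starting at $0$, lay down consecutive intervals $J_i(y)$ of lengths $(1+\eta)w_i(y)$. Their total length is at most $2M+1/2$. For $j=1,\dots,2M$, set

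$$c_j(y)=\sum_i\min\Big\{1,\ \tfrac2\eta\operatorname{dist}\big(j,\mathbb R\setminus J_i(y)\big)\Big\}\,\bar x_i .$$

This map is continuous. At most one summand is nonzero, so it takes values in $[0,1]^d$. If $w_i(y)=1$, then $J_i(y)$ contains an integer $j\in\{1,\dots,2M\}$ at distance at least $\eta/2$ from both ends, and $c_j(y)=\bar x_i$.

Suppose that $X$ has posterior mean $y$ and contains every $c_j(y)$. Then it contains the points $\bar x_i$, $i\in B$, for some $B$ with $\Delta_B(y)\ge\kappa$. By Cramer's rule, every $v_l(y)$ is a combination of the $v_i(y)$, $i\in B$, with coefficients at most $1/\kappa$ in absolute value. So (8) gives

$$\|z\|_y\le\frac{2M}\kappa\max_{i\in B}\|z\|_{\bar x_i,y},$$

and hence $K_X\subset(2M/\kappa)K_y$. Convexity of each $q_{x,y}$ gives $N^{-1}K_y\subset K_X$.

The same inclusions hold for $X'$, so $K_X\subset(2MN/\kappa)K_{X'}$. Lemma 3 now yields $\Sigma_X\preceq\Gamma\,\Sigma_{X'}$ with $\Gamma=(2MNa^2/\kappa)^2$.

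For a Gaussian model, $q_{x,y}$ does not depend on $y$, so the fields $v_i$ are constant. The $M$ points belonging to one basis with $\Delta_B=1$ then serve for every $y$. ∎

## Appendix C: A large set of fixed points

We prove Lemma 5. Suppose that it fails. Then for every $y$ and every coordinate $j$, some value in $[0,1]$ is not taken by $u_j$ on $Z_y$. The set $\{(u,y):u\in Z_y\}$ is compact, so the same values are omitted throughout a neighbourhood of $y$. Let $\ell$ be a Lebesgue number of the resulting cover of $Q$.

Take a cubical grid whose cells have diameter less than $\ell$. Form $D+1$ copies of it by shifting along the diagonal by the fractions $0,\frac1{D+1},\dots,\frac D{D+1}$ of a cell. Shrink every cell slightly, and let $A_j$ be the part of $Q$ covered by the closed shrunken cells of the $j$-th grid. Each of the $D$ coordinates of a point is near a wall of at most one grid. Hence $A_1,\dots,A_{D+1}$ cover $Q$.

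On each cell of $A_j$, define $u_j(y)$ to be a constant that the $j$-th coordinate omits on $Z_y$ throughout that cell. The cells are disjoint and closed, so Tietze's theorem extends $u_j$ to a continuous map $Q\to[0,1]$. Set any remaining coordinates of $u(y)$ to zero.

By Brouwer's theorem, the map $y\mapsto\Theta(u(y),y)$ has a fixed point $y^*$, which means that $u(y^*)\in Z_{y^*}$. But $y^*$ lies in some $A_j$, where $u_j(y^*)$ was chosen to be an omitted value. This is a contradiction. ∎
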